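\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\kl}{\operatorname{kl}}

\title{The Price of an Unknown Risk Attitude:\\ Optimal Best Arm Set Identification with\\ Fixed Budget and Fixed Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pareto sets of reward and risk are identified so that an arm can be chosen later, once the decision maker's attitude to risk is known. We determine what this postponement costs. A forecaster samples $K$ arms with rewards in $[0,1]$, is then told a criterion from a known family, and must name an $\eps$-optimal arm for it with probability $1-\delta$. For $N$ Lipschitz criteria and small $\eps$, the worst-case sample complexity is of order
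\[
\frac K{\eps^2}\Big(\log\frac1\delta+\min\{\log K,\ \log\log(e+N/K)\}\Big).
\]
The overhead is doubly logarithmic in $N$, and $K$ criteria cost only a constant factor more than one. Consequently, the Pareto set of any number of risk objectives can be identified from $O(K\eps^{-2}\log(1/\delta))$ pulls, with error probability $\delta$ for each arm. We also find the optimal simple regret for the standard risk families. With $t$ pulls per arm on average, and in the worst case over $K$, its order is $t^{-1/2}$ for mean-variance, $(\log\log t/t)^{1/2}$ for CVaR, $(\log t/t)^{1/2}$ for spectral measures and $t^{-2/5}$ for coherent measures, where tail levels are bounded away from zero. One sampling rule yields all the upper bounds, with a fixed budget and with a fixed confidence.
\end{abstract}

\noindent\textbf{Keywords:} Stochastic multi-armed bandits; Risk measures; Pareto set identification; Preference-free exploration

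\section{Introduction}

In a stochastic multi-armed bandit, a forecaster learns about $K$ reward distributions by sampling them one at a time. Best arm identification (BAI) asks only for a good final recommendation. It is studied with a fixed confidence $1-\delta$ and with a fixed budget $n$, and Gabillon et al.\ (2012) handle both settings with one sampling rule. When arms are compared by their means, the worst-case complexity is known. Estimating every mean to accuracy $\eps$ takes order $K\eps^{-2}\log(K/\delta)$ pulls. Median Elimination (Even-Dar et al., 2002) finds an $\eps$-optimal arm with $O(K\eps^{-2}\log(1/\delta))$ pulls, and this is optimal (Mannor and Tsitsiklis, 2004).

Risk-averse variants replace the mean by the mean-variance criterion (Sani et al., 2012) or by another functional of the distribution (Tran-Thanh and Yu, 2014). They require the attitude to risk to be fixed before the experiment.

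Pareto set identification (PSI) avoids this commitment by returning all undominated arms. It has been analyzed with a fixed confidence (Auer et al., 2016; Kone et al., 2023; Cr\'epon et al., 2024), with a fixed budget (Kone et al., 2024), and for general preference cones (Ararat and Tekin, 2023; Das et al., 2025). Our starting point is the work of Nonaga et al.\ (2025), whose algorithm RAMGapE identifies the Pareto set of mean and mean-variance in both settings. Their fixed-budget error bound is $4Kn\exp(-(n-2K)\eps^2/(8K))$. They ask for extensions to spectral risk measures and for tighter sample complexity bounds.

These guarantees control all arms at once, and their worst-case finite-sample bounds carry a factor $\log K$. The situation in reinforcement learning is similar. Zhang et al.\ (2020) explore once for $N$ tasks at a cost proportional to $\log N$, a factor they show is needed to solve all the tasks together. Wu et al.\ (2021) treat linear preferences up to logarithmic factors. A decision maker, however, has one attitude to risk and needs only the answer for that attitude to be right. Does the saving of Median Elimination survive when the attitude is disclosed after the experiment? Discarding suboptimal arms is no longer enough, because every arm may be the best one for somebody.

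We answer this question with an algorithm called RASP (Risk-Agnostic Sample-and-Promote) and with matching lower bounds. There are three main results.
\begin{enumerate}
\item \emph{The optimal dependence on the number of criteria.} For $N$ criteria, the term added to $\log(1/\delta)$ is $\min\{\log K,\log\log(e+N/K)\}$. This is unavoidable even when the criteria are CVaRs. The term disappears if the criterion is drawn from a known prior.
\item \emph{Pareto sets at the cost of one best arm.} For any family of Lipschitz objectives, finite or infinite, each arm is classified with error probability $C\exp(-cn\eps^2/K)$. The constants are universal.
\item \emph{A hierarchy of risk families.} In the worst case over $K$, the added term is constant for mean-variance. It is of order $\log\log(1/\eps)$ for CVaR, $\log(1/\eps)$ for spectral measures and $\eps^{-1/2}$ for coherent measures.
\end{enumerate}
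To our knowledge these rates are new. They concern the error for each criterion or each arm. Simultaneous guarantees follow by a union bound, at the usual logarithmic cost.

Several ingredients come from earlier work. The scheme of solving a random subproblem, filtering against its solution and recursing is due to Karger et al.\ (1995). Chen et al.\ (2016) brought it to matroid bandits. Our analysis uses the counting arguments behind $\eps$-nets and shallow-cell complexity (Haussler and Welzl, 1987; Clarkson and Shor, 1989; Chan et al., 2012). The new step is a rule for ceasing to sample arms that may well be optimal. Our lower bounds use the observation of Simchowitz et al.\ (2017) that the best of $k$ arms must itself receive order $\eps^{-2}\log k$ pulls. We hide that arm among many arms that look equally promising.

\section{Problem Setting}

Each arm $i\in[K]=\{1,\dots,K\}$ has an unknown law $\nu_i$ on $[0,1]$, and pulls give independent rewards. We write $\|\nu-\lambda\|$ for the supremum distance between distribution functions. The empirical law $\hat\nu$ of $m$ samples from $\nu$ satisfies (Massart, 1990)
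\begin{equation}\label{dkw}
\PP(\|\hat\nu-\nu\|>y)\le2e^{-2my^2}.
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

A \emph{criterion} is a Borel function $U$ of the law, with larger values preferred, such that
\[
|U(\nu)-U(\lambda)|\le\|\nu-\lambda\|.
\]
Other Lipschitz constants are handled by rescaling. The forecaster knows a family $\cU$ of criteria, which we assume to be separable in the supremum norm.

The mean $\mu$ is a criterion. So is $-\sigma^2$, because $\sigma^2=\min_{a\in[0,1]}\EE(X-a)^2$ and $(x-a)^2$ has total variation at most $1$ on $[0,1]$. Hence the mean-variance criteria $(1-\beta)\mu-\beta\sigma^2$, $\beta\in[0,1]$, qualify. So does $-\xi$, where $\xi=(\sigma^2-\rho\mu)/(3+\rho)$, $\rho\ge0$, is the risk used by Nonaga et al.\ (2025). If $q_\nu$ is the quantile function of $\nu$, then
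\[
\CVaR_\alpha(\nu)=\frac1\alpha\int_0^\alpha q_\nu(p)\,dp
\]
has Lipschitz constant at most $1/\alpha$, and $\CVaR_1=\mu$.

When sampling has ended, a criterion $U\in\cU$ is disclosed and the forecaster recommends an arm $J(U)$. The criterion may depend on the instance, but not on the observed rewards. The simple regret is
\[
r_U=U^*-U(\nu_{J(U)}),\qquad U^*=\max_iU(\nu_i).
\]
Our bound depends on $\cU$ only through the following quantity.

\begin{definition}[Level-set number]
A \emph{level set} of $A\subseteq[K]$ is a set $\{i\in A:U(\nu_i)>a\}$ with $U\in\cU$ and $a\in[-\infty,\infty)$. The level-set number is the least $N\ge1$ such that, for all $A$ and $l\ge1$, $A$ has at most $Nl^2$ level sets of size $l$. We put
\[
\Pi(K,N)=\min\{\log K,\ \log\log(e+N/K)\}.
\]
\end{definition}

One criterion has at most one level set of each size, so $N\le|\cU|$. For PSI we regard the members of $\cU$ as objectives.

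\begin{definition}[Dominance gap]
The gap of arm $i$ is
\[
\Delta_i=\max_{j\in[K]}\inf_{U\in\cU}\big(U(\nu_j)-U(\nu_i)\big)\in[0,1].
\]
The Pareto set is $\{i:\Delta_i=0\}$. A set $S$ \emph{misclassifies} arm $i$ if $\Delta_i=0$ and $i\notin S$, or if $\Delta_i>\eps$ and $i\in S$.
\end{definition}

For $\cU=\{\mu,-\xi\}$ this is the Pareto set of Nonaga et al.\ (2025). An arm that is not misclassified has arm simple regret at most $\eps$ in their sense.

\medskip\noindent\textbf{Fixed budget.} The forecaster makes at most $n$ pulls. It is judged by $\sup_{U}\PP(r_U>\eps)$ or by $\sup_U\EE r_U$.

\medskip\noindent\textbf{Fixed confidence.} The forecaster stops at an almost surely finite time $\tilde n$. It is \emph{$(\eps,\delta)$-correct} if $\PP(r_U>\eps)\le\delta$ for every instance and every $U\in\cU$. Let $n^*(\cU,K,\eps,\delta)$ be the infimum, over such forecasters, of the worst-case value of $\EE\tilde n$. A lower bound on $n^*$ also applies to fixed budgets.

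\section{Risk-Agnostic Sample-and-Promote Algorithm}

RASP first processes a random quarter of the arms, which supplies a reference value for every criterion. Another arm is a \emph{contender} for $U$ if it appears to beat this reference by some margin. Usually few arms truly beat a random quarter, so a long list of contenders consists mostly of badly estimated arms. There are few of those in total, and we can afford to \emph{promote} all long lists to a more accurate stage. The remaining lists are short. One fresh estimate of each remaining arm is enough to choose from any one of them.

Let $n\ge16K$, $m=\lfloor n/(16K)\rfloor$ and $m_d=m(3/2)^d$. A maximum over an empty set is $-\infty$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} $\mathrm{Sift}(A,d)$ \hfill (does nothing if $A=\emptyset$)
\smallskip\hrule
\begin{enumerate}
\item Choose $R\subseteq A$ uniformly among the subsets of size $\lfloor|A|/4\rfloor$. Run $\mathrm{Sift}(R,d+1)$, which gives a score function $z_i$ to every $i\in R$. Put $v(U)=\max_{i\in R}z_i(U)$.
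\item Pull each $i\in A\setminus R$ exactly $\lceil m_d\rceil$ times, and let $\hat\nu_i$ be the empirical law of these pulls. Define
\[
C_U(s)=\big\{i\in A\setminus R:\ U(\hat\nu_i)>v(U)+\sqrt{s/m_d}\,\big\}.
\]
\item For $s=1,2,\dots$ do the following. Start with $P=\emptyset$, and while some $U\in\cU$ has $|C_U(s)\setminus P|>e^s$, add $C_U(s)$ to $P$. Accept the first $s$ that ends with $|P|\le K4^{-d-1}$, and keep its set $P$.
\item \emph{Retire} each $i\in A\setminus(R\cup P)$: pull it $\lceil m_d\rceil$ more times, let $\tilde\nu_i$ be the empirical law of the new pulls, and put $z_i(U)=\min\{U(\hat\nu_i),U(\tilde\nu_i)\}$. For each $U$, add $C_U(s)\setminus P$ to the list $\cL_U$.
\item Run $\mathrm{Sift}(P,d+1)$.
\end{enumerate}
\hrule\smallskip
\noindent\textbf{Algorithm 2:} RASP
\smallskip\hrule\smallskip
\noindent Start with empty lists and run $\mathrm{Sift}([K],0)$. When $U$ is disclosed, return
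\[
J(U)\in\arg\max_{i\in\cL_U}U(\tilde\nu_i),\qquad \widehat U=\max_{i\in\cL_U}U(\tilde\nu_i).
\]
\hrule\medskip

The lists need not be stored, since $\cL_U$ can be recomputed when $U$ is disclosed. For a finite family, RASP needs a number of evaluations of criteria that is polynomial in $K$ and $|\cU|$. It does not use $\eps$, $\delta$ or $N$.

If a prior $\Lambda$ on $\cU$ is known, we change Step 3. Give arm $i$ the weight $p_i=\Lambda\{U:i\in C_U(s)\}$. Let $P$ consist of the $\lfloor K4^{-d-1}\rfloor$ heaviest arms of $A\setminus R$, or all of them if there are fewer. Accept the first $s$ for which the remaining weights sum to at most $e^s$. We call this variant RASP$_\Lambda$.

For PSI, first pull each arm $\lfloor n/(2K)\rfloor$ times to obtain $\bar\nu_i$. Spend the remaining budget on RASP with the $K$ criteria
\begin{equation}\label{W}
W_i(\lambda)=\inf_{U\in\cU}\big(U(\lambda)-U(\bar\nu_i)\big),\qquad i\in[K].
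\end{equation}
Return the gap estimates $\hat\Delta_i=\widehat W_i$ and the set $S=\{i:\hat\Delta_i\le\eps/2\}$.

\subsection*{Theoretical Guarantees}

The upper bounds are proved in Appendix~\ref{A} and the lower bounds in Appendix~\ref{B}.

\begin{theorem}[Regret bound]\label{main}
Let $n\ge16K$ and $\delta\in(0,1/2]$.

(a) RASP makes at most $n$ pulls. On an instance with level-set number at most $N$, each $U\in\cU$ satisfies, with probability at least $1-\delta$,
\[
\max\{r_U,\ |\widehat U-U^*|\}\le C\sqrt{\frac Kn\Big(\Pi(K,N)+\log\frac1\delta\Big)}.
\]

(b) If $U$ is drawn from $\Lambda$ independently of the experiment, then RASP$_\Lambda$ satisfies the same statement with $0$ in place of $\Pi(K,N)$, for every family and every instance.
\end{theorem}

For a finite family, RASP with budget $CK\eps^{-2}(\Pi(K,|\cU|)+\log(1/\delta))$ is therefore $(\eps,\delta)$-correct. Adaptive stopping cannot improve this order.

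\begin{theorem}[Matching lower bound]\label{lower}
Let $K\ge2$ and $N\ge1$ be integers, $\delta\le1/8$ and $\eps\le1/(128N^2)$. There is a family $\cU$ of at most $N$ measures $\CVaR_\alpha$, $\alpha\in[1/2,1]$, with
\[
n^*(\cU,K,\eps,\delta)\ge\frac{cK}{\eps^2}\Big(\Pi(K,N)+\log\frac1\delta\Big).
\]
\end{theorem}

The reduction \eqref{W} uses only $K$ criteria, and $\Pi(K,K)<1$. This gives the next result.

\begin{theorem}[Pareto set identification]\label{psi}
Let $\cU$ be any family of criteria, $\eps\in(0,1]$ and $\delta\in(0,1/2]$.

(a) With a fixed budget $n\ge32K$, each arm satisfies
\[
\PP(S\text{ misclassifies }i)\le\PP(|\hat\Delta_i-\Delta_i|>\eps/2)\le C\exp(-cn\eps^2/K).
\]

(b) There is a fixed-confidence forecaster that misclassifies each arm with probability at most $\delta$ and has
\[
\EE\tilde n\le C\sum_{i=1}^K\frac1{(\Delta_i\vee\eps)^2}\log\frac{\Delta_i\vee\eps}{\eps\delta}=O\Big(\frac K{\eps^2}\log\frac1\delta\Big).
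\]

(c) Let $\cU=\{\mu,-\xi\}$, $K\ge2$, $\eps\le1/56$ and $\delta\le1/8$. Every forecaster with the error guarantee in (b) has $\EE\tilde n\ge cK\eps^{-2}\log(1/\delta)$ on some instance.
\end{theorem}

\section{Comparison of Risk Families}

Fix $\alpha_0\in(0,1/2]$. A \emph{spectral} measure (Acerbi, 2002) is a mixture $\int\CVaR_\alpha\,w(d\alpha)$, where we take $w$ to be a probability measure on $[\alpha_0,1]$. A \emph{coherent} measure is an infimum of such mixtures. Without the restriction on the levels, this is Kusuoka's (2001) representation of law-invariant coherent risk measures.

\begin{theorem}[Optimal rates]\label{families}
For each family in Table~\ref{tab}, all sufficiently small $\eps$ and all $\delta\le1/8$,
\[
\sup_{K\ge2}\frac{n^*(\cU,K,\eps,\delta)}K\ \asymp\ \frac{\log(1/\delta)+\pi(\eps)}{\eps^2},
\]
with constants depending only on $\alpha_0$. The upper bounds hold with a deterministic budget. The last column gives the order, as $t\to\infty$, of the minimax expected simple regret with budget $tK$, in the worst case over $K$. The upper bounds of the first row also hold for the convex combinations of any three fixed criteria.
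\end{theorem}

\begin{table}[ht]
\centering
\caption{The price of an unknown risk attitude.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Family $\cU$ & $\pi(\eps)$ & Simple regret\\
\midrule
Mean-variance, all $\beta\in[0,1]$ & $0$ & $t^{-1/2}$\\
$\CVaR_\alpha$, all $\alpha\in[\alpha_0,1]$ & $\log\log(1/\eps)$ & $(t^{-1}\log\log t)^{1/2}$\\
Mixtures of CVaR at the six levels $\frac{13}{24},\frac{15}{24},\dots,\frac{23}{24}$ & $\log\log(1/\eps)$ & $(t^{-1}\log\log t)^{1/2}$\\
All spectral measures & $\log(1/\eps)$ & $(t^{-1}\log t)^{1/2}$\\
All coherent measures & $\eps^{-1/2}$ & $t^{-2/5}$\\
\bottomrule
\end{tabular}
\end{table}

By \eqref{dkw}, each of these families can be estimated uniformly on one arm at the rate $t^{-1/2}$. By Theorem~\ref{main}, each single member can be optimized at that rate. The differences between the rows therefore come only from postponing the choice of criterion. The third row shows that a bounded number of parameters does not make postponement free. The last row shows that postponement can change the polynomial rate.

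\section{Conclusion}

We determined, up to constants, the worst-case cost of exploring before the attitude to risk is known. It is doubly logarithmic in the number of criteria, and it separates mean-variance, CVaR, spectral and coherent measures. The same sampling rule classifies each arm of a Pareto problem at the rate of single-objective BAI, in both settings.

The results are theoretical, and we have not optimized the constants. The gap-dependent bound in Theorem~\ref{psi}(b) is not claimed to be instance-optimal. It charges every Pareto arm $\eps^{-2}$, whereas Auer et al.\ (2016) charge well-separated Pareto arms less. We do not know whether postponement is free for mixtures of four or five criteria. Risk measures that are not Lipschitz, such as EVaR, lie outside our analysis.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. \emph{J. Banking \& Finance}, 2002.

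N. Alon. A non-linear lower bound for planar epsilon-nets. \emph{Discrete Comput. Geom.}, 2012.

\c C. Ararat and C. Tekin. Vector optimization with stochastic bandit feedback. \emph{AISTATS}, 2023.

P. Auer, C.-K. Chiang, R. Ortner, and M. Drugan. Pareto front identification from stochastic bandit feedback. \emph{AISTATS}, 2016.

E. M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 1976.

T. M. Chan, E. Grant, J. K\"onemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. \emph{SODA}, 2012.

L. Chen, A. Gupta, and J. Li. Pure exploration of multi-armed bandit under matroid constraints. \emph{COLT}, 2016.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 1989.

E. Cr\'epon, A. Garivier, and W. M. Koolen. Sequential learning of the Pareto front for multi-objective bandits. \emph{AISTATS}, 2024.

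U. Das, A. Shukla, and D. Basu. FraPPE: fast and efficient preference-based pure exploration. arXiv:2508.16487, 2025.

E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. \emph{COLT}, 2002.

V. Gabillon, M. Ghavamzadeh, and A. Lazaric. Best arm identification: a unified approach to fixed budget and fixed confidence. \emph{NeurIPS}, 2012.

D. Haussler and E. Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.

W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.

D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM}, 1995.

Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. \emph{ICML}, 2013.

E. Kaufmann, O. Capp\'e, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016.

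C. Kone, E. Kaufmann, and L. Richert. Adaptive algorithms for relaxed Pareto set identification. \emph{NeurIPS}, 2023.

C. Kone, E. Kaufmann, and L. Richert. Bandit Pareto set identification: the fixed budget setting. \emph{AISTATS}, 2024.

S. Kusuoka. On law invariant coherent risk measures. \emph{Adv. Math. Econ.}, 2001.

S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 2004.

P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 1990.

S. Nonaga, K. Tabata, Y. Mizuno, and T. Komatsuzaki. Risk-averse best arm set identification with fixed budget and fixed confidence. arXiv:2506.22253, 2025.

A. Sani, A. Lazaric, and R. Munos. Risk-aversion in multi-armed bandits. \emph{NeurIPS}, 2012.

M. Simchowitz, K. Jamieson, and B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}, 2017.

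L. Tran-Thanh and J. Y. Yu. Functional bandits. arXiv:1405.2432, 2014.

J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: regret bound and exploration complexity for multi-objective reinforcement learning. \emph{NeurIPS}, 2021.

X. Zhang, Y. Ma, and A. Singla. Task-agnostic exploration in reinforcement learning. \emph{NeurIPS}, 2020.
\par}

\appendix

\section{Theoretical Analysis}\label{A}

\subsection{Analysis of the Promotion Rule}

The two lemmas of this subsection apply to RASP and to RASP$_\Lambda$. We call $d$ the \emph{depth} of the call $\mathrm{Sift}(A,d)$. Let $\Gamma_d$ be the largest accepted margin $\sqrt{s/m_d}$ among the nonempty calls of depth $d$, or $0$ if there are none.

\begin{lemma}\label{det}
There are at most $2^d$ calls of depth $d$. Their arm sets are disjoint and have size at most $K4^{-d}$. Every arm retires exactly once, and at most $n$ pulls are made. For every $U\in\cU$,
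\begin{equation}\label{chain}
\max_{i\in[K]}z_i(U)\le\widehat U+\sum_{d\ge0}\Gamma_d.
\end{equation}
In particular, $\cL_U$ is not empty.
\end{lemma}

\begin{proof}
Step 3 accepts at the latest when $e^s\ge K$. Each call makes two calls, on the disjoint sets $R$ and $P$. By induction, both have size at most $K4^{-d-1}$. Hence the recursion ends and every arm retires once. The number of pulls is at most
\[
\sum_dK2^{-d}\cdot2\lceil m_d\rceil\le4Km\sum_d(3/4)^d=16Km\le n.
\]

For \eqref{chain}, we show by downward induction on $d$ that every arm $i$ of a call of depth $d$ has $z_i(U)\le\widehat U+\sum_{d'\ge d}\Gamma_{d'}$. Arms of $R\cup P$ are covered by the induction hypothesis, which also gives $v(U)\le\widehat U+\sum_{d'>d}\Gamma_{d'}$. If $i$ retires in this call and lies in $C_U(s)$, then $i\in\cL_U$ and $z_i(U)\le U(\tilde\nu_i)\le\widehat U$. If it retires and lies outside $C_U(s)$, then $z_i(U)\le U(\hat\nu_i)\le v(U)+\Gamma_d$. This completes the induction. The left side of \eqref{chain} is finite, so $\widehat U>-\infty$.
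\end{proof}

An arm belongs to at most one call of each depth. We may therefore draw in advance two independent batches of $\lceil m_d\rceil$ rewards for every arm and every depth $d$, to be used in Steps 2 and 4. When $\mathrm{Sift}(A,d)$ begins, no batch of depth at least $d$ of an arm in $A$ has been read.

Write $\Pi=\Pi(K,N)$ for RASP and $\Pi=0$ for RASP$_\Lambda$.

\begin{lemma}\label{margin}
Condition on the history before a nonempty call $\mathrm{Sift}(A,d)$. For every $y\ge0$, the value accepted in Step 3 exceeds $\Pi+2d+y$ with probability at most $Ce^{-y/2}$.
\end{lemma}

\begin{proof}
By enlarging $C$ we may assume $y\ge7$. Put $s=\lfloor\Pi+2d+y\rfloor$, so that $s\ge\Pi+2d+6$ and $s\ge y-1$. It suffices to show that $s$ is rejected with probability at most $Ce^{-s/2}$. It is never rejected if $|A|\le e^s$. We may thus assume $|A|\ge4$ and, for RASP, $\Pi=\log\log(e+N/K)$.

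\smallskip\noindent\textbf{Step 1: most arms are reliable.}
Let $\gamma=\sqrt{s/m_d}$. Call $i\in A$ \emph{reliable} if each of its batches of depth at least $d$, read or not, has empirical law within $\gamma/2$ of $\nu_i$. By \eqref{dkw} and $(3/2)^u\ge1+u/2$ for integers $u\ge0$,
\begin{equation}\label{unrel}
\PP(i\text{ is unreliable})\le4\sum_{u\ge0}\exp\Big(-\frac s2\Big(\frac32\Big)^u\Big)\le8e^{-s/2}\le\frac12.
\end{equation}
These events are independent of each other and of $R$.

Let $R'$ be the set of reliable arms in $R$. Fix $Y\subseteq A$ with $|Y|=l$. The variable $|Y\cap R|$ is hypergeometric, and $|R|/|A|\ge1/7$. The mean of a convex function of a hypergeometric variable is at most its mean under the corresponding binomial law (Hoeffding, 1963, Theorem 4). Hence
\begin{equation}\label{miss}
\PP(Y\cap R'=\emptyset)\le\EE\,2^{-|Y\cap R|}\le(13/14)^l.
\end{equation}

\smallskip\noindent\textbf{Step 2: reliable contenders beat all of $R'$.}
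For every $U$ and every $j\in R'$ we have $v(U)\ge z_j(U)\ge U(\nu_j)-\gamma/2$. A reliable arm $i\in C_U(s)$ has $U(\nu_i)>v(U)+\gamma/2$. It therefore belongs to
\[
Y_U=\Big\{i\in A:\ U(\nu_i)>\max_{j\in R'}U(\nu_j)\Big\}.
\]
This is a level set of $A$ disjoint from $R'$. The inclusion holds for all $U$ at once.

\smallskip\noindent\textbf{Step 3: the bound for RASP.}
Let $H$ be the union of the level sets of $A$ that have more than $e^s/2$ elements and are disjoint from $R'$. By \eqref{miss}, the definition of $N$ and $\log(14/13)>1/15$,
\[
\EE|H|\le\sum_{l>e^s/2}Nl^3(13/14)^l\le CN\exp(-e^s/30).
\]
Let $B$ consist of $H$ and the unreliable arms. For each $U$, either $Y_U\subseteq H$ or $|Y_U|\le e^s/2$. Thus $|C_U(s)\setminus B|\le e^s/2$ for all $U$.

Every addition to $P$ brings more than $e^s$ new arms, so at least half of them lie in $B$. Consequently $|P|\le2|B|$. By Markov's inequality, \eqref{unrel} and $|A|\le K4^{-d}$,
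\[
\PP(s\text{ is rejected})\le\frac{2\,\EE|B|}{K4^{-d-1}}\le64e^{-s/2}+C\,\frac{4^dN}K\exp(-e^s/30).
\]
Finally, $e^s\ge e^6e^{2d}\log(e+N/K)\ge60\log(4^dN/K)$. The last term is therefore at most $C\exp(-e^s/60)\le Ce^{-s/2}$.

\smallskip\noindent\textbf{Step 4: the bound for RASP$_\Lambda$.}
Fix $U$ and order $A$ by decreasing $U(\nu_i)$. If $|Y_U|\ge l$, then $R'$ misses the first $l$ arms. Hence $\EE|Y_U|\le\sum_{l\ge1}(13/14)^l=13$. By Step 2, the total weight of the reliable arms is at most $\int|Y_U|\,\Lambda(dU)$, which has mean at most $13$.

Since $P$ contains the heaviest arms, rejection requires either that this total weight exceed $e^s$ or that more than $K4^{-d-1}$ arms be unreliable. By Markov's inequality, this has probability at most $13e^{-s}+32e^{-s/2}$.
\end{proof}

\subsection{Regret Bound for a Fixed Budget}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $y\ge1$, $s_d=\Pi+6d+y$ and $\eta_d=\sqrt{s_d/m_d}$. Let $i^*$ be an optimal arm for $U$. Consider three events.

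\emph{(i) For every $d$, each call of depth $d$ accepts a value at most $s_d$.} By Lemma~\ref{margin}, this fails with probability at most $\sum_d2^dCe^{-2d-y/2}\le Ce^{-y/2}$.

\emph{(ii) For every $d$, each call of depth $d$ that accepts a value at most $s_d$ adds to $\cL_U$ only arms with $\|\tilde\nu_i-\nu_i\|\le\eta_d$.} Such a call adds at most $e^{s_d}$ arms. For RASP$_\Lambda$ this bound holds on average over $U$. These arms are determined before their second batches are read. By \eqref{dkw}, the event fails with probability at most $\sum_d2^de^{s_d}\cdot2e^{-2s_d}\le Ce^{-y}$.

\emph{(iii) For every $d$, both batches of depth $d$ of arm $i^*$ have error at most $\eta_d$.} This fails with probability at most $\sum_d4e^{-2s_d}\le Ce^{-y}$.

Put $\eta=\sum_d\eta_d$. Since $m_d$ grows geometrically, $\eta\le C\sqrt{(\Pi+y)/m}$. On the three events, \eqref{chain} gives
\[
U^*-\eta\le z_{i^*}(U)\le\widehat U+\eta,\qquad\widehat U\le U(\nu_{J(U)})+\eta\le U^*+\eta.
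\]
Thus $r_U\le3\eta$ and $|\widehat U-U^*|\le2\eta$. Take $y=2\log(C/\delta)$ and use $m\ge n/(32K)$.
\end{proof}

\subsection{Pareto Set Identification in the Two Settings}

\begin{proof}[Proof of Theorem~\ref{psi}(a)]
Condition on $\bar\nu_1,\dots,\bar\nu_K$. Each $W_i$ is an infimum of criteria and is bounded, so it is a criterion. There are $K$ of them and $\Pi(K,K)<1$. Theorem~\ref{main} therefore gives
\[
\PP\Big(\big|\widehat W_i-\max_jW_i(\nu_j)\big|>\eps/4\Big)\le C\exp(-cn\eps^2/K).
\]
Moreover, $|\max_jW_i(\nu_j)-\Delta_i|\le\|\bar\nu_i-\nu_i\|$. By \eqref{dkw}, the probability that this exceeds $\eps/4$ obeys a bound of the same form. If $|\hat\Delta_i-\Delta_i|\le\eps/2$, then $S$ does not misclassify $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{psi}(b)]
We refine the accuracy in phases, as in Karnin et al.\ (2013). For $r=\lfloor\log_2(1/\eps)\rfloor,\dots,1,0$, in this order, put $\eps_r=2^r\eps$ and $\delta_r=\delta8^{-r-1}$. Initially all arms are active. In phase $r$, apply part (a) to the active arms, with accuracy $\eps_r$ and a budget of
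\[
b_r=\lceil C\eps_r^{-2}\log(1/\delta_r)\rceil
\]
per active arm. Keep only the returned set. Given the past, each active arm is misclassified relative to the active set with probability at most $\delta_r$.

A Pareto arm has gap zero in every subset that contains it. It is therefore removed by the end of phase $r$ with probability at most $\sum_{r'\ge r}\delta_{r'}\le2\delta_r\le\delta$.

Now let $\Delta_i>\eps$, and let $j$ attain the maximum in the definition of $\Delta_i$. Then $\Delta_j=0$, since an arm dominating $j$ by a positive amount would dominate $i$ by more than $\Delta_i$. Let $r_i$ be the first phase with $\eps_r<\Delta_i$, so that $\eps_{r_i}\ge\Delta_i/2$. Arm $i$ survives this phase only if $j$ was removed earlier or $i$ is misclassified in it. This has probability at most $3\delta_{r_i}\le\delta8^{-r_i}$, which proves correctness.

Put $r_i=0$ if $\Delta_i\le\eps$. Charge $b_r$ to each arm that is active in phase $r$. The expected charge to arm $i$ is at most
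\[
\sum_{r\ge r_i}b_r+8^{-r_i}\sum_{r<r_i}b_r\le C4^{-r_i}\eps^{-2}\big(\log(1/\delta)+r_i+1\big).
\]
Since $2^{r_i}\eps\asymp\Delta_i\vee\eps$, summing over $i$ proves the bound.
\end{proof}

\noindent\emph{Remark.} These proofs use the rewards only through \eqref{dkw}. In the usual PSI model, rewards lie in $[0,1]^q$ and the objectives are the $q$ means. If $\|\cdot\|$ is the supremum distance between mean vectors, then \eqref{dkw} holds with prefactor $2q$. Lemma~\ref{margin} then holds with $Cq$ in place of $C$, this bound being trivial when $8qe^{-s/2}>1/2$. Thus Theorems~\ref{main} and~\ref{psi}(b) hold in that model with $\delta/q$ in place of $\delta$ inside the logarithms.

\subsection{Upper Bounds for the Risk Families}

In this subsection constants may depend on $\alpha_0$.

For convex combinations of three fixed criteria, represent each arm by the point of $\mathbb R^3$ formed by its three values. Level sets are then cut out by open half-spaces. Half-spaces cut $O(Kl^2)$ subsets of size at most $l$ from $K$ points in $\mathbb R^3$ (Clarkson and Shor, 1989). This includes degenerate configurations, because a small perturbation of the points preserves every such subset. Hence $N\le CK$ and $\Pi(K,N)\le C$. Mean-variance is a special case.

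For the other families, run RASP on an $\eps/4$-net $\cU'$ of $\cU$ in the supremum norm. Answer each $U$ with the recommendation for a nearest element of $\cU'$. This adds at most $\eps/2$ to the regret. By Theorem~\ref{main}, it remains to check that $\log\log(e+|\cU'|)\le C\pi(\eps)$.
\begin{itemize}
\item The map $\alpha\mapsto\CVaR_\alpha(\nu)$ is $(1/\alpha_0)$-Lipschitz on $[\alpha_0,1]$. So the CVaR family has a net of size $C/\eps$.
\item Rounding the weights of six fixed criteria gives a net of size $(C/\eps)^6$.
\item For spectral measures, move $w$ to a grid of $C/\eps$ levels and round its masses to multiples of $c\eps^2$. This gives a net of size $(C/\eps^2)^{C/\eps}$.
\item The functions $G_\nu(\alpha)=\int_0^\alpha q_\nu$ are convex, $1$-Lipschitz and bounded by $1$. Such functions can be covered by $\exp(C\eta^{-1/2})$ supremum-norm balls of radius $\eta$ (Bronshtein, 1976). Every coherent measure satisfies $|U(\nu)-U(\lambda)|\le\|G_\nu-G_\lambda\|_\infty/\alpha_0$. It is therefore determined up to $\eps/4$ by its values at $\exp(C\eps^{-1/2})$ fixed laws, rounded to multiples of $c\eps$. This gives a net of size $(C/\eps)^{\exp(C\eps^{-1/2})}$.
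\end{itemize}
Integrating the tail bound in Theorem~\ref{main} gives $\EE r_U\le C\sqrt{(1+\pi(\eps))/t}+\eps/2$ with budget $tK$. Taking $\eps$ equal to the entry in the last column of Table~\ref{tab} proves the upper bounds in that column.

\section{Arm Settings for the Lower Bounds}\label{B}

Throughout, $\delta\le1/8$, $\eps\le1/32$, and $T_i$ is the number of pulls of arm $i$. We may assume that expected stopping times are finite. Let $\kl$ be the binary relative entropy. If two instances differ only in arm $i$, with laws $\nu_i$ and $\nu_i'$, then every event $E$ determined at the stopping time satisfies (Kaufmann et al., 2016, Lemma 1)
\begin{equation}\label{com}
\EE[T_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\kl(\PP(E),\PP'(E)).
\end{equation}

\subsection{The Reward Distributions}

Fix an integer $D\ge1$ and put $\alpha_h=\frac12+\frac{2h-1}{4D}$ for $h\in[D]$. For $b\in[0,1]^D$ and $x\in\{0,1\}$, let $\nu(b,x)$ have
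\begin{itemize}
\item mass $\frac14-4\eps x$ at $0$ and mass $\frac14+4\eps x$ at $\frac12$;
\item mass $\frac1{4D}$ at each of the points $\alpha_h\pm\frac{b_h}{8D}$, for $h\in[D]$.
\end{itemize}
The $D$ pairs lie in $(1/2,1)$ and do not overlap. The lowest fraction $\alpha_h$ of the mass consists of the first two atoms, $h-1$ whole pairs, and the lower atom of pair $h$. Hence, for constants $g_h$ that do not depend on $b$,
\[
\alpha_h\CVaR_{\alpha_h}(\nu(b,0))=g_h-\frac{b_h}{32D^2}.
\]
Also, $\CVaR_{1/2}(\nu(b,0))=1/4$ and $\CVaR_1(\nu(b,0))=1/2$ for every $b$.

For a probability vector $p$ on $[D]$, put $\bar\alpha_p=\sum_hp_h\alpha_h\le1$. The spectral measure $U_p=\bar\alpha_p^{-1}\sum_hp_h\alpha_h\CVaR_{\alpha_h}$ satisfies
\begin{equation}\label{Up}
U_p(\nu(b,0))=\frac1{\bar\alpha_p}\Big(\langle p,g\rangle-\frac{\langle p,b\rangle}{32D^2}\Big).
\end{equation}

We say that an arm is \emph{lifted} when $x=1$. Lifting raises $\CVaR_\alpha$ by $2\eps/\alpha$ for every $\alpha\ge1/2$. It therefore raises each coherent measure with levels in $[1/2,1]$ by an amount in $[2\eps,4\eps]$. All criteria used for Theorems~\ref{lower} and~\ref{families} below are of this kind. The bound $\mathrm{KL}\le\chi^2$ shows that the divergence between $\nu(b,0)$ and $\nu(b,1)$ is at most $(4\eps)^2(8+4)=192\eps^2$ in either direction.

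This gives the confidence term by the usual argument. Let all arms have the same law $\nu(b,0)$, and fix one criterion. At least $K-1$ arms are recommended with probability at most $1/2$. Lifting such an arm makes it the only $\eps$-optimal arm. By \eqref{com},
\[
192\eps^2\,\EE T_i\ge\kl(1/2,1-\delta)\ge\tfrac12\log\tfrac1{4\delta}.
\]
Consequently, for $K\ge2$,
\begin{equation}\label{conf}
n^*(\cU,K,\eps,\delta)\ge cK\eps^{-2}\log(1/\delta).
\end{equation}
This applies to every row of Table~\ref{tab}, since the mean-variance family contains $\CVaR_1$.

\subsection{Hiding the Best Arm}

Fix $b^1,\dots,b^K\in[0,1]^D$. For $x\in\{0,1\}^K$, instance $x$ has arms $\nu(b^i,x_i)$. A criterion $U$ \emph{isolates} $S\subseteq[K]$ if $U(\nu(b^i,0))$ equals a common value $u$ for $i\in S$ and is at most $u-4\eps$ for $i\notin S$. If exactly one arm of $S$ is lifted, its value is then at least $u+2\eps$, and all other values are at most $u$. It is thus the only $\eps$-optimal arm, whichever arms outside $S$ are lifted. By \eqref{Up},
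\begin{equation}\label{iso}
U_p\text{ isolates }S\text{ if }\langle p,b^i\rangle\text{ is constant on }S\text{ and larger by at least }128D^2\eps\text{ off }S.
\end{equation}

\begin{lemma}\label{hide}
Let $\cS$ be a family of subsets of $[K]$ of size $k\ge4$, each isolated by some $U_S\in\cU$. For each $x$, let $w_S(x)\ge0$ be weights such that $w_S(x)=0$ unless $x$ vanishes on $S$, and $\sum_{S\ni i}w_S(x)\le1$ for all $i$. Suppose that the average of $k\sum_Sw_S(x)$ over $x\in\{0,1\}^K$ is at least $\theta K$. Then
\[
n^*(\cU,K,\eps,\delta)\ge\frac{\theta K\log k}{512\,\eps^2}.
\]
\end{lemma}

\begin{proof}
Suppose that $x$ vanishes on $S$, and let $e_i$ be the $i$th unit vector. For $i\in S$, the event $\{J(U_S)=i\}$ has probability at least $7/8$ in instance $x+e_i$. In instance $x$, these $k$ disjoint events have average probability at most $1/k$. By \eqref{com}, the joint convexity of $\kl$ and $\kl(p,q)\ge p\log(1/q)-\log2$,
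\[
\frac{192\eps^2}k\sum_{i\in S}\EE_{x+e_i}T_i\ge\frac78\log k-\log2\ge\frac38\log k.
\]
Multiplying by $w_S(x)$ and summing over $S$ gives
\[
\sum_{i:x_i=0}\EE_{x+e_i}T_i\ge\frac{\log k}{512\,\eps^2}\,k\sum_Sw_S(x).
\]
Now average over $x$. Under the substitution $x'=x+e_i$, the left side becomes
\[
2^{-K}\sum_{x'}\sum_{i:x'_i=1}\EE_{x'}T_i\le\max_{x'}\EE_{x'}\tilde n.\qedhere
\]
\end{proof}

We use the following \emph{block system} three times. For $K\ge2k$, form $\lfloor K/(2k)\rfloor\ge K/(4k)$ disjoint blocks of $2k$ arms. Let $\cS$ consist of all $k$-subsets of blocks. A uniform $x$ has at least $k$ zeros in a given block with probability at least $1/2$. In each such block, give weight $1$ to one $k$-set of zeros. The conditions on the weights then hold with $\theta=1/8$.

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $k=\min\{\lfloor K/2\rfloor,\lfloor\log_4(N/K)\rfloor\}$. If $k<4$, then $\Pi(K,N)\le C$ and \eqref{conf} suffices. Otherwise $\log k\ge c\,\Pi(K,N)$, and the block system has $|\cS|\le K4^k\le N$.

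Take $D=|\cS|$, index the coordinates by $\cS$, and put $b^i_S=\mathbf 1\{i\notin S\}$. Since $128D^2\eps\le1$, condition \eqref{iso} shows that $\CVaR_{\alpha_S}$ isolates $S$. Lemma~\ref{hide} and \eqref{conf} finish the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{families}]
By \eqref{conf}, it suffices to find, for each of the last four families, one $K$ with $n^*\ge cK\pi(\eps)/\eps^2$.

\smallskip\noindent\textbf{CVaR.}
Apply Theorem~\ref{lower} with $N=\lfloor(128\eps)^{-1/2}\rfloor$ and $K=\lceil\sqrt N\rceil$.

\smallskip\noindent\textbf{Spectral measures.}
Let $k=\lfloor(512\eps)^{-1/3}\rfloor$, $K=D=2k$ and $b^i_h=\mathbf 1\{h\ne i\}$. If $p$ is uniform on a $k$-set $S$, then $\langle p,b^i\rangle=1-\mathbf 1\{i\in S\}/k$. Since $1/k\ge128D^2\eps$, the measure $U_p$ isolates $S$. Apply Lemma~\ref{hide} with one block, and note that $\log k\ge c\log(1/\eps)$.

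\smallskip\noindent\textbf{Coherent measures.}
Let $D'=\lfloor\eps^{-1/2}/64\rfloor$ and $D=2D'$. By the Gilbert--Varshamov bound, $\{0,1\}^{D'}$ contains at least $e^{D'/8}$ words at pairwise Hamming distance at least $D'/4$. Keep an even number $K\ge e^{D'/8}-1$ of them. Let $b^i$ be the $i$th word followed by its complement, and put $p^j=b^j/D'$. Then $\langle p^j,b^j\rangle=1$, and $\langle p^j,b^i\rangle\le3/4$ for $i\ne j$.

Let $u_j$ be the value of $U_{p^j}$ at $\nu((\frac34,\dots,\frac34),0)$. CVaR is nondecreasing in its level, so $u_j\in[1/4,1/2]$. Hence some mixture $Z_j$ of $\CVaR_{1/2}$ and $\CVaR_1$ equals $3/4-u_j$ at every law $\nu(b,0)$. By \eqref{Up}, the spectral measure $V_j=(U_{p^j}+Z_j)/2$ satisfies
\[
V_j(\nu(b^i,0))=\frac38+\frac{3/4-\langle p^j,b^i\rangle}{64D^2\,\bar\alpha_{p^j}}.
\]
This is at least $3/8$ for $i\ne j$. For $i=j$ it is at most $3/8-1/(256D^2)\le3/8-4\eps$. The measure $V_0=(\CVaR_{1/2}+\CVaR_1)/2$ equals $3/8$ at all these laws.

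It follows that the coherent measure $\min\{V_0,\min_{j\notin S}V_j\}$ isolates $S$, for every $S$ of size $k=K/2$. Apply Lemma~\ref{hide} with one block, and note that $\log k\ge c\eps^{-1/2}$.

\smallskip\noindent\textbf{Six fixed levels.}
Here $D=6$. We use incidences of points and lines, as Alon (2012) did for lower bounds on $\eps$-nets. Let $L=k4^k$, and let the arms be the $K=2kL$ points $(u,v)\in[k]\times[2L]$. Let $\cS$ consist of the $L4^k$ lines
\[
\{(u,a+\ell u):u\in[k]\},\qquad a\in[L],\quad\ell\in[4^k].
\]

We first construct the weights. Call a line \emph{empty} if $x$ vanishes on it. At most $4^k$ lines pass through a point, and they are otherwise disjoint. For uniform $x$, the number of empty lines through that point is thus stochastically dominated by a binomial variable with parameters $4^k$ and $2^{1-k}$. By Chernoff's bound, it exceeds $2^{k+2}$ with probability at most $\exp(-2^{k+1}/3)$. For large $k$, the probability that this happens at some point is at most $2^{-k-1}$.

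If it happens at no point, give every empty line the weight $2^{-k-2}$. Otherwise use zero weights. Each line gets positive weight with probability at least $2^{-k-1}$. So the average of $k\sum_Sw_S(x)$ is at least
\[
kL4^k\cdot2^{-k-1}\cdot2^{-k-2}=K/16.
\]

We next isolate the lines. Put $\bar u=u/k$, $\bar v=v/(2L)$ and $\phi=(\bar u,\bar v,\bar u^2,\bar u\bar v,\bar v^2)$. Give arm $(u,v)$ the vector $b=(\phi/5,\ 1-\sum_h\phi_h/5)\in[0,1]^6$. For the line with parameters $a,\ell$, let
\[
Q=\frac{(v-a-\ell u)^2}{4L^2}=\Big(\bar v-\frac a{2L}-\frac{\ell k}{2L}\bar u\Big)^2=\text{const}+\langle q,\phi\rangle.
\]
Both $a/(2L)$ and $\ell k/(2L)$ are at most $1/2$, so $q\in[-1,1]^5$. The function $Q$ vanishes on the line and is at least $1/(4L^2)$ at all other arms.

Take $p=(1+q_1,\dots,1+q_5,1)/Z$, where $Z\in[1,11]$ normalizes the sum. Then $\langle p,b\rangle=\text{const}+Q/(5Z)$. By \eqref{iso}, $U_p$ isolates the line whenever $1/(220L^2)\ge128\cdot36\,\eps$. The largest $k$ satisfying this is at least $c\log(1/\eps)$. Lemma~\ref{hide} with $\theta=1/16$ gives the claim.

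\smallskip\noindent\textbf{Expected regret.}
Suppose that a budget $tK$ gives $\EE r_U\le\eps/8$ for all $K$, all instances and all $U$. By Markov's inequality the forecaster is $(\eps,1/8)$-correct, so $t\ge c(1+\pi(\eps))/\eps^2$. Solving for $\eps$ gives the lower bounds in the last column of Table~\ref{tab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{psi}(c)]
For a Bernoulli law with mean $p\ge3/4$, we have $d\xi/dp=(1-2p-\rho)/(3+\rho)\le-1/6$. Let arm $1$ be Bernoulli with mean $3/4+7\eps$, and let the other arms be Bernoulli with mean $3/4$. Every $i\ge2$ has $\Delta_i\ge7\eps/6>\eps$.

Giving arm $i$ the law of arm $1$ makes $\Delta_i=0$, and the divergence between the two laws is at most $C\eps^2$. Applying \eqref{com} to the event $\{i\in S\}$ gives $\EE T_i\ge c\eps^{-2}\kl(\delta,1-\delta)\ge c\eps^{-2}\log(1/\delta)$. Summing over $i\ge2$ proves the claim.
\end{proof}

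\end{document}
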